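\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{One Neuron at a Time: An Elementary Proof that the Semidefinite Lift of Polynomial Activation Networks is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks with degree two polynomial activations, unit norm hidden weights and an $\ell_1$ penalty on the output weights can be trained to global optimality by a semidefinite program. Bartan and Pilanci proved this with convex duality, the S-procedure and a sequence of rotations applied to an eigenvalue decomposition. We prove the full theorem, including the exact number of neurons, from two facts: the Cauchy--Schwarz inequality, and that a line through a point of a ball meets its boundary. The proof reads a neuron off two columns of the lifted matrix, subtracts it, and repeats. It needs no assumption on the loss. We also show that, for positive regularization, the bound $2(d+1)$ on the critical width in dimension $d$ improves to $d+2$, which is sharp for $d\ge2$.
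\end{abstract}

\section{Introduction}

We revisit the equivalence between the non-convex training of a two-layer network with activation $\sigma(t)=at^2+bt+c$ and a semidefinite program (SDP), established by Bartan and Pilanci \cite[Theorem 3.1]{BP}. The SDP has two matrix variables. The theorem says that any solution $(Z^*,Z'^*)$ yields a globally optimal network as soon as the width is at least $m^*=\rank(Z^*)+\rank(Z'^*)$.

One half of the theorem is a substitution: each network gives a feasible point of the SDP with the same cost. The substance is in the other half, where a feasible matrix of rank $r$ must be turned into only $r$ neurons. Our argument rests on the following picture. After scaling, the last column of a feasible matrix specifies a point of the unit ball. If that point is not already on the sphere, a second column gives a direction in which to move it there. The point reached is a neuron, and one step of symmetric elimination removes it and lowers the rank.

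\subsection{Overview of Our Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the theorem of Bartan and Pilanci (Theorem~\ref{thm:main}). It has one lemma, and it uses no duality, S-procedure, eigenvalues or theory of extreme rays. Table~\ref{tab:compare} compares it with the existing routes.
\item The proof gives a formula for each neuron in terms of two columns of the current matrix. The vector output, convolutional and pooling theorems of \cite{BP} follow together as one corollary.
\item As a separate result, we show that $m^*\le d+2$ for every solution when the regularization coefficient is positive (Theorem~\ref{thm:width}).
\end{itemize}

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{0.19\linewidth}|p{0.26\linewidth}|p{0.44\linewidth}|}
\hline
Route & Lower bound & Construction of the network \\ \hline
Bartan and Pilanci \cite{BP} & Dualize, exchange min and max, apply the S-procedure, dualize again & Factor the matrix; repeatedly find two factors on which a quadratic form has opposite signs and rotate them; fix the signs and normalize the factors \\ \hline
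Direct lifting with Sturm--Zhang \cite{SZ} & Substitution & As above \\ \hline
This paper & Substitution & Repeatedly intersect a line with the sphere and subtract the neuron found \\ \hline
\end{tabular}
\caption{The steps in three proofs of Theorem~\ref{thm:main}. The second row is the simplest proof that we know how to assemble from earlier work.}
\label{tab:compare}
\end{table}

\subsection{Prior Work}

The proof in \cite{BP} obtains its lower bound by duality and its upper bound by a procedure called Neural Decomposition. That procedure adapts a proof of the S-lemma in \cite{PT}, and is an instance of the rank-one decomposition of Sturm and Zhang \cite{SZ}. Rodrigues and Givigi \cite{RG} use the same procedure in applications to control. Kuelbs, Lall and Pilanci \cite{KLP} extend the theorem to adversarial training, again through duality and Neural Decomposition. Replacing duality by direct lifting is standard for problems of this kind; see Chao and Vandenberghe \cite{CV} for atomic norms.

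The statement of our Lemma~\ref{lem:decomp} is known. It is the decomposition of \cite[Section 4]{BP}, and it follows from \cite{SZ}. In the language of moments it solves the quadratic moment problem on the sphere, for which see Fialkow and Nie \cite[Theorem 4.7]{FN}. One can also derive it from rank bounds for extreme matrices \cite{Pataki}, combined with Hildebrand's result that rank equals Carath\'eodory number in a cone generated by rank-one matrices \cite{Hildebrand}.

The ingredients of our proof have precedents as well. The elimination step is the classical rank reduction formula of Wedderburn \cite{Wedderburn}. Subtracting an admissible rank-one matrix is a familiar device for rank-one generated cones \cite{Hildebrand,AKW} and for moment matrices \cite{CY}. Points on lines through the mean are used by Farina and Perdomo \cite[Appendix C]{FP} to match two moments on the ball with $2d+1$ atoms, which is more than the theorem allows here. Our contribution is to alternate a single such line, taken from two columns, with a single elimination. This gives the exact count without factoring the matrix first.

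\subsection{Notation}

The data matrix $X\in\R^{n\times d}$ has rows $x_i^T$, and $\sigma$ acts entrywise on vectors. The norm $\|\cdot\|$ is Euclidean. Standard basis vectors are written $e_i$, and $e=e_{d+1}$ is the last one in $\R^{d+1}$. For $u\in\R^d$ and a symmetric matrix $Z$ of order $d+1$, we write
\[
\bar u=\begin{bmatrix}u\\1\end{bmatrix},\qquad
Z=\begin{bmatrix}Z_1&Z_2\\Z_2^T&Z_4\end{bmatrix},\qquad
Z_1\in\R^{d\times d},\quad Z_2\in\R^d,\quad Z_4\in\R .
\]
Double subscripts, as in $Z_{ii}$, denote entries.

\subsection{Preliminaries}

For a positive semidefinite matrix $Z\succeq0$, the Cauchy--Schwarz inequality states that
\begin{equation}\label{eq:cs}
(x^TZv)^2\le(x^TZx)(v^TZv)\qquad\text{for all }x,v .
\end{equation}
In particular, such a matrix vanishes if its diagonal does, so $\tr(Z)>0$ unless $Z=0$.

\subsection{Paper Organization}

Section~\ref{sec:lift} defines the lift. Section~\ref{sec:main} states the theorem and proves the lower bound, and Section~\ref{sec:decomp} completes the proof. The later sections are not needed for it: Section~\ref{sec:width} sharpens the width bound, and Section~\ref{sec:arch} treats other architectures.

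\section{Lifted Representation of a Network}\label{sec:lift}

Define a convex cone $\K$ of symmetric matrices of order $d+1$, and a linear map $L$ with values in $\R^n$, by
\[
\K=\{Z\succeq0:\ \tr(Z_1)=Z_4\},\qquad
L(Z)_i=a\,x_i^TZ_1x_i+b\,x_i^TZ_2+c\,Z_4 .
\]
For a unit vector $u$, the matrix $\bar u\bar u^T$ has blocks $uu^T$, $u$ and $1$. It therefore lies in $\K$ and satisfies $L(\bar u\bar u^T)=\sigma(Xu)$.

A \emph{network} of width $m$ consists of unit vectors $u_1,\dots,u_m\in\R^d$ and output weights $\alpha_1,\dots,\alpha_m\in\R$. Its \emph{lift} is the pair
\[
Z=\sum_{j:\,\alpha_j>0}\alpha_j\,\bar u_j\bar u_j^T,\qquad
Z'=\sum_{j:\,\alpha_j<0}|\alpha_j|\,\bar u_j\bar u_j^T .
\]
Summing over the neurons gives
\begin{equation}\label{eq:lift}
Z,Z'\in\K,\qquad
L(Z-Z')=\sum_{j=1}^m\sigma(Xu_j)\alpha_j,\qquad
Z_4+Z_4'=\sum_{j=1}^m|\alpha_j| .
\end{equation}

\section{The Convex Program for Polynomial Activation Networks}\label{sec:main}

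For labels $y$, a loss $\ell$ and a regularization coefficient $\beta$, the training problem is
\begin{equation}\label{eq:nn}
\min_{\substack{u_j\in\R^d,\ \alpha_j\in\R\\ \|u_j\|=1,\ j=1,\dots,m}}\
\ell\Big(\sum_{j=1}^m\sigma(Xu_j)\alpha_j,\ y\Big)+\beta\sum_{j=1}^m|\alpha_j| .
\end{equation}
In our notation, the semidefinite program of \cite{BP} is
\begin{equation}\label{eq:sdp}
\min_{Z,Z'\in\K}\ \ell\big(L(Z-Z'),\,y\big)+\beta\,(Z_4+Z_4') .
\end{equation}
It is convex when $\ell(\cdot,y)$ is convex. The next theorem holds for arbitrary $\ell$, $\beta$, $a$, $b$, $c$ and data.

\begin{theorem}[Exactness of the lift; Bartan and Pilanci]\label{thm:main}
Let $(Z^*,Z'^*)$ be any solution of \eqref{eq:sdp}, and let
\[
m^*=\rank(Z^*)+\rank(Z'^*)\le2(d+1).
\]
For every $m\ge m^*$, problems \eqref{eq:nn} and \eqref{eq:sdp} have the same optimal value, and $(Z^*,Z'^*)$ is the lift of a global minimizer of \eqref{eq:nn} with $m^*$ nonzero output weights.
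\end{theorem}

We prove the lower bound here and the matching upper bound in the next section. By \eqref{eq:lift}, the lift of any network is feasible for \eqref{eq:sdp} and has the same cost as the network. Hence no network, of any width, costs less than the optimal value of \eqref{eq:sdp}.

\section{Neural Decomposition by Elimination}\label{sec:decomp}

It remains to find a network of width $m$ whose lift is $(Z^*,Z'^*)$. The following lemma, proved in Section~\ref{sec:proc}, supplies it.

\begin{lemma}\label{lem:decomp}
Every $Z\in\K$ of rank $r$ can be written as $Z=\sum_{j=1}^r\alpha_j\bar u_j\bar u_j^T$ with $\|u_j\|=1$ and $\alpha_j>0$.
\end{lemma}

Apply the lemma to $Z^*$ and to $Z'^*$, negate the output weights that come from $Z'^*$, and add $m-m^*$ arbitrary unit vectors with output weight zero. This network has width $m$ and lift $(Z^*,Z'^*)$. By \eqref{eq:lift}, it attains the lower bound of Section~\ref{sec:main}. This proves Theorem~\ref{thm:main}.

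\subsection{The Elimination Procedure}\label{sec:proc}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We use induction on $r$. The zero matrix is the empty sum. If $Z\ne0$, then $2Z_4=\tr(Z)>0$, so we may scale $Z$ to have $Z_4=1$. Its last column is then $Ze=\bar\mu$, where $\mu=Z_2$.

\smallskip
\emph{Step 1: find a unit vector $u$ with $\bar u$ in the range of $Z$.}
Since $\tr(Z_1)=1$,
\[
1-\|\mu\|^2=\sum_{i=1}^d\,(Z_{ii}-\mu_i^2),
\]
and each term is nonnegative by \eqref{eq:cs} with $x=e_i$ and $v=e$. If all terms vanish, take $u=\mu$. Otherwise $\|\mu\|<1$, and for an index $i$ with a positive term we have
\[
Z(e_i-\mu_ie)=\begin{bmatrix}w\\0\end{bmatrix},\qquad w_i=Z_{ii}-\mu_i^2>0 .
\]
The line $\{\mu+sw:s\in\R\}$ passes through the unit ball, so it contains a unit vector $u$. Then $\bar u$ is a linear combination of columns $i$ and $d+1$ of $Z$.

\smallskip
\emph{Step 2: subtract it.}
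Write $\bar u=Zv$. Inequality \eqref{eq:cs} now reads $(x^T\bar u)^2\le(x^TZx)(v^TZv)$ for all $x$. Taking $x=e$ shows that $v^TZv\ge1$, and for general $x$ the inequality says that
\[
R=Z-\alpha\,\bar u\bar u^T\succeq0,\qquad\text{where }\alpha=\frac1{v^TZv}>0 .
\]
Both $Z$ and $\bar u\bar u^T$ satisfy the linear equation defining $\K$, so $R\in\K$. The identity $R=(I-\alpha\bar uv^T)Z$ shows that $\ker Z\subseteq\ker R$. The inclusion is strict, because $Rv=0$ and $Zv\ne0$. Thus $\rank(R)<r$, and the induction hypothesis for $R$ expresses $Z$ with at most $r$ terms. Fewer than $r$ terms cannot give rank $r$.
\end{proof}

The proof is constructive. In the second case of Step~1 we can take $v=e+s(e_i-\mu_ie)$, for which $v^TZv=v^T\bar u=1+s^2w_i$. Undoing the scaling gives the following procedure.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Extracting the neurons of $Z\in\K$.} While $Z\ne0$:
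\begin{enumerate}
\item Set $\mu=Z_2/Z_4$. If $\|\mu\|=1$, set $u=\mu$ and $\alpha=Z_4$.
\item Otherwise, choose a column $w$ of $Z_1/Z_4-\mu\mu^T$ whose diagonal entry $w_i$ is positive. Solve $\|\mu+sw\|^2=1$ for $s$, and set
\[
u=\mu+sw,\qquad \alpha=\frac{Z_4}{1+s^2w_i}.
\]
\item Output $(u,\alpha)$ and replace $Z$ by $Z-\alpha\bar u\bar u^T$.
\end{enumerate}}}
\end{center}

In exact arithmetic the loop runs $\rank(Z)$ times. Each pass takes $O(d^2)$ operations and at most one square root.

\section{The Sharp Bound on the Critical Width}\label{sec:width}

The bound $m^*\le2(d+1)$ treats the two matrices separately. At an optimum, however, their ranges cannot share a direction of the kind used in Step~1.

\begin{theorem}[Critical width]\label{thm:width}
If $\beta>0$ and the optimal value of \eqref{eq:sdp} is finite, then every solution has $m^*\le d+2$. For each $d\ge2$, there is an instance with squared loss and $\beta>0$ in which no network of width less than $d+2$ attains this value.
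\end{theorem}

\begin{proof}
Suppose that a solution $(Z,Z')$ has $\rank(Z)+\rank(Z')\ge d+3$. Then both matrices are nonzero and their ranges meet in dimension at least two. The ranges therefore share a vector $q\ne0$ with last coordinate zero. Put $\mu=Z_2/Z_4$ and $\nu=Z_2'/Z_4'$. Both lie in the unit ball, by Step~1 above. For $\kappa\ge0$, let
\begin{align*}
W&=3\bar\mu\bar\mu^T-(2\bar\mu-\bar\nu)(2\bar\mu-\bar\nu)^T+\kappa\,qq^T\\
 &=3\bar\nu\bar\nu^T-(2\bar\nu-\bar\mu)(2\bar\nu-\bar\mu)^T+\kappa\,qq^T ,
\end{align*}
where the second equality follows by expanding. We have $W_4=2$ and $\tr(W_1)=2\mu^T\nu-\|\mu-\nu\|^2+\kappa\|q\|^2$. Since $\mu^T\nu\le1$, we can choose $\kappa\ge0$ so that $\tr(W_1)=W_4$.

By \eqref{eq:cs}, each $p=Zv$ satisfies $pp^T\preceq(v^TZv)Z$. Applied to $\bar\mu$ and $q$ in the first expression for $W$, this gives $\varepsilon W\preceq Z$ for all small $\varepsilon>0$. The second expression gives $\varepsilon W\preceq Z'$ in the same way. The pair $(Z-\varepsilon W,\,Z'-\varepsilon W)$ is then feasible, its loss is unchanged, and its penalty is smaller by $4\beta\varepsilon$. This contradicts optimality.

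For sharpness, take $\sigma(t)=t^2+t$, $\ell(\hat y,y)=\|\hat y-y\|^2$ and $\beta=4$, and let $J=\diag(1,\dots,1,-1)\in\R^{d\times d}$. The samples are $\pm e_k$ with label $2J_{kk}$ for each $k$, and $e_k+e_l$ with label $J_{kk}+J_{ll}$ for $k<l$. A network computes $f(x)=x^TAx+g^Tx$, where $A=\sum_j\alpha_ju_ju_j^T$ and $g=\sum_j\alpha_ju_j$. Adding and subtracting $4\tr(JA)$ and completing squares, we find that its cost is
\begin{align*}
6d&+2\sum_k(A_{kk}-J_{kk})^2+2\|g\|^2+\sum_{k<l}\big(f(e_k+e_l)-J_{kk}-J_{ll}\big)^2\\
&+4\sum_j\big(|\alpha_j|-\alpha_ju_j^TJu_j\big).
\end{align*}
All terms after $6d$ are nonnegative. They vanish for the network with neurons $\pm e_k$ and output weights $J_{kk}/2$. Every feasible pair is a lift by Lemma~\ref{lem:decomp}, so the optimal value of \eqref{eq:sdp} is $6d$.

In any network of cost $6d$ we have $A=J$ and $g=0$. Moreover, its neurons with $\alpha_j>0$ lie in $e_d^\perp$, and those with $\alpha_j<0$ lie in $\R e_d$. Since $A=J$, the two groups span these subspaces. Since $g=0$, each group is linearly dependent. The groups thus have at least $d$ and $2$ members, respectively.
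\end{proof}

Some scalar output experiments in \cite[Section 10.1]{BP} report larger widths, such as $35$ for $d=20$ and $\beta=0.1$. In view of Theorem~\ref{thm:width}, these are presumably numerical ranks of approximate solutions.

\section{Vector Output, Convolutional and Pooling Networks}\label{sec:arch}

Suppose now that each unit vector $u_j\in\R^d$ carries $N$ output weights $\alpha_{j1},\dots,\alpha_{jN}$. Let the prediction be $\sum_{j,k}\alpha_{jk}L_k(\bar u_j\bar u_j^T)$, for fixed linear maps $L_1,\dots,L_N$, and let the penalty be $\beta\sum_{j,k}|\alpha_{jk}|$. The corresponding program is
\begin{equation}\label{eq:multi}
\min_{Z^{(k)},Z'^{(k)}\in\K}\
\ell\Big(\sum_{k=1}^NL_k\big(Z^{(k)}-Z'^{(k)}\big),\,y\Big)
+\beta\sum_{k=1}^N\big(Z^{(k)}_4+Z'^{(k)}_4\big).
\end{equation}

\begin{corollary}\label{cor:arch}
Any solution of \eqref{eq:multi} yields a globally optimal network of the same cost, provided that the number of vectors $u_j$ is at least $\sum_k\big(\rank(Z^{(k)})+\rank(Z'^{(k)})\big)$.
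\end{corollary}

\begin{proof}
Lifting $(u_j,\alpha_{jk})_j$ separately for each $k$ turns a network into a feasible point of the same cost. Conversely, decompose every matrix of a solution by Lemma~\ref{lem:decomp}. Give a neuron $(u,\alpha)$ from $Z^{(k)}$ the output weights $\alpha e_k$, and one from $Z'^{(k)}$ the output weights $-\alpha e_k$. Pad with neurons of weight zero. The resulting network lifts to the given solution.
\end{proof}

For $C$ outputs, take $N=C$ and $L_k(Z)=L(Z)e_k^T$. For a convolutional network, $d$ is the filter size, $N$ is the number of patches, and $L_k$ is the map $L$ formed from the $k$th patches of the samples. For average pooling, $N$ is the number of pools, and $L_k$ is the average of the patch maps in the $k$th pool. These choices give Theorems 7.1, 8.1 and 9.1 of \cite{BP}. The last two count each filter as $N$ neurons.

\section{Discussion}

The exactness of the lift comes down to one property of the cone $\K$: the range of each nonzero member contains a lifted neuron. Two columns suffice to find one, because the trace equation places the scaled last column in the unit ball. This step uses the geometry of the sphere, whereas the rotations of Sturm and Zhang apply to an arbitrary quadratic constraint. The network problem does not need that generality. The dual program of \cite{BP} remains useful as a certificate of optimality, although exactness can be proved without it.

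\end{document}
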